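# Optimally Discretized Transport Loses Lower Complexity Adaptation below a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) problems are usually solved after the measures have been replaced by finitely many points. For random points, the error in the OT cost is governed by the simpler of the two measures, whichever one is sampled. We ask whether this remains true when the points are chosen optimally, for use against all measures on the other space. For $\alpha$-Hölder costs, $0<\alpha\le2$, between spaces of dimensions $d\le D$, we show that every measure on the smaller space has an $n$-point approximation with error of order $n^{-\alpha/d}$. On the larger space, the optimal worst-case exponent is $\min\{\alpha/d,\,1/2+(2\alpha-d)/(2D)\}$ whenever $d\ge\alpha$. Adaptation to lower complexity persists for $d\ge2\alpha$ and fails for all $d<2\alpha$, already for squared Euclidean costs between smooth surfaces. The upper bounds need no density and come from one construction that does not depend on the other space. It rests on the following fact: every probability measure on a ball in $\mathbb R^D$ admits a partition into $n$ cells on which *all* 1-Lipschitz convex functions are affine up to a mean error of order $n^{-2/D}$.

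## 1 Introduction

Optimal transport compares probability measures through the least cost of moving one to the other (Villani, 2008; Peyré & Cuturi, 2019). For Polish spaces $\mathcal X,\mathcal Y$ and a bounded continuous cost $c$, the OT cost between $\mu\in\mathcal P(\mathcal X)$ and $\nu\in\mathcal P(\mathcal Y)$ is
$$T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,$$
where $\Pi(\mu,\nu)$ is the set of couplings. In computations a measure is replaced by $n$ weighted points, and one needs to know how much this changes $T_c$.

The best understood replacement is an i.i.d. sample. Its distance to the population was bounded by Dudley (1969) and Fournier & Guillin (2015), among others. Chizat et al. (2020) and Manole & Niles-Weed (2024) obtained faster rates for the OT cost between different measures when $c$ is smooth. Hundrieser, Staudt & Munk (2022) then showed that only the simpler space matters. If $\mathcal X$ has dimension $d$ and the cost is $\alpha$-Hölder on it, the mean error is at most of order
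$$n^{-1/2}\ \ (d<2\alpha),\qquad n^{-1/2}\log n\ \ (d=2\alpha),\qquad n^{-\alpha/d}\ \ (d>2\alpha).\tag{1.1}$$
This holds whichever measure is sampled and however large $\mathcal Y$ is. They called the phenomenon *lower complexity adaptation* (LCA). It has since been extended to regularized OT (Groppe & Hundrieser, 2023; González-Sanz et al., 2026).

For $d<2\alpha$, bound (1.1) saturates at the Monte Carlo rate, which suggests choosing the points more carefully. The standard choice is an optimal quantizer (Graf & Luschgy, 2000; Beugnot et al., 2021). On a $D$-dimensional space it guarantees the error $n^{-1/D}$ for Lipschitz costs, regardless of $d$. Two results from approximation theory come closer to our subject. Convex functions can be integrated against Lebesgue measure with error $n^{-2/D}$ (Katscher et al., 1996). Preserving the squared Euclidean OT cost to all two-point measures essentially amounts to approximating a zonoid by a zonotope, for which the optimal rate is $n^{-1/2-3/(2D)}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Neither result concerns a given low-dimensional space $\mathcal X$.

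This work asks whether *optimally chosen* points obey the LCA principle. We study
$$E_n(\nu)=\inf_{\nu_n}\ \sup_{\mu\in\mathcal P(\mathcal X)}\big|T_c(\mu,\nu_n)-T_c(\mu,\nu)\big|,$$
where $\nu_n\in\mathcal P(\mathcal Y)$ has at most $n$ atoms, and define $E_n(\mu)$ symmetrically. The supremum expresses that $\nu$ is compressed once and then reused, and it prevents the value $T_c(\mu,\nu)$ from being built into $\nu_n$. The proof of (1.1) is uniform in $\mu$, so (1.1) bounds $E_n$ as well. Is the complex measure as easy to discretize as the simple one?

**Example.** Consider squared Euclidean costs. For every $J\in\mathbb N$, we exhibit a union $\mathcal X$ of $J$ flat three-dimensional cubes and a measure $\nu$ on a smooth surface of dimension $3J$ such that
$$\sup_{\mu\in\mathcal P(\mathcal X)}E_n(\mu)\lesssim n^{-2/3},\qquad E_n(\nu)\asymp n^{-1/2-1/(6J)}.$$
Thus, adding a cube changes the exponent for $\nu$. In (1.1) it only changes the constant.

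Here $\lesssim$ and $\asymp$ hide constants independent of $n$. In general, for $\alpha$-Hölder costs between spaces of dimensions $d\le D$, we prove $E_n(\mu)\lesssim n^{-\alpha/d}$ and identify
$$\gamma=\min\Big\{\frac\alpha d,\ \frac12+\frac{2\alpha-d}{2D}\Big\}\tag{1.2}$$
as the optimal worst-case exponent of $E_n(\nu)$ for $d\ge\alpha$ (Theorem 3.1). The lower bound holds for all $d$. If $D>d$, then $\gamma=\alpha/d$ exactly when $d\ge2\alpha$. Below this threshold, well-chosen points beat sampling by a power of $n$, but the power vanishes as $D$ grows.

The main tool is a partition adapted to all convex functions at once (Theorem 2.3), which to our knowledge is new. It lets us treat arbitrary measures, including empirical ones, for which optimal quantizers can be polynomially worse (Example 3.4).

Section 2 contains the general bounds. Section 3 applies them to Hölder costs, squared Euclidean costs and general Polish spaces. Section 4 lists what remains open, and Appendix A proves the partition theorem.

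## 2 Discretization and Lower Complexity

Rescaling $c$ only affects constants, so we take $c$ continuous with values in $[0,1]$ and leave this normalization implicit in examples. We write $B_D$ for the closed unit ball of $\mathbb R^D$.

### 2.1 Duality and Regularity

The $c$-transform of a bounded function $f$ on $\mathcal X$ is $f^c(y)=\inf_x c(x,y)-f(x)$, and likewise for functions on $\mathcal Y$. Let $\mathcal F_c$ be the class of $c$-transforms $f\colon\mathcal X\to[-1,1]$ with $\|f^c\|_\infty\le1$, and let $\mathcal F_c^c=\{f^c:f\in\mathcal F_c\}$. We use two facts from Hundrieser et al. (2022, Section 2.1). First,
$$T_c(\mu,\nu)=\max_{f\in\mathcal F_c}\int f\,d\mu+\int f^c\,d\nu.$$
Second, $\mathcal F_c$ and $\mathcal F_c^c$ have the same covering numbers $\mathcal N(\varepsilon,\cdot)$ in the uniform norm. We say that a class $\mathcal G$ has *entropy exponent* $k>0$ if, for some $K>0$,
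$$\log\mathcal N(\varepsilon,\mathcal G)\le K\varepsilon^{-k}\qquad\text{for }0<\varepsilon\le1.\tag{2.1}$$

**Lemma 2.1** (Discretization as quadrature). *For $\nu,\nu'\in\mathcal P(\mathcal Y)$,*
$$\sup_{\mu\in\mathcal P(\mathcal X)}|T_c(\mu,\nu')-T_c(\mu,\nu)|=\sup_f\Big|\int f^c\,d(\nu'-\nu)\Big|,$$
*where $f$ may range over $\mathcal F_c$ or over all bounded functions.*

*Proof.* Duality bounds the left side by the supremum over $\mathcal F_c$. Conversely, let $f$ be bounded and $\eta>0$. By the Lindelöf property, applied to the open sets $\{f^c<t\}$ with $t$ rational, the infimum defining $f^c$ can be restricted to a sequence $(x_j)$. Let $S(y)$ be the first $x_j$ that attains it up to $\eta$, and let $\mu=S_\#\nu$. Then
$$T_c(\mu,\nu)\le\int f\,d\mu+\int f^c\,d\nu+\eta,\qquad T_c(\mu,\nu')\ge\int f\,d\mu+\int f^c\,d\nu'.$$
Subtract, let $\eta\to0$, and exchange $\nu$ and $\nu'$. ∎

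For $\beta\in(0,2]$, we call a function $g$ on $\mathcal V\subset B_D$ *$\beta$-regular* if every $u\in\mathcal V$ admits a vector $p_u\in B_D$ with
$$g(v)\le g(u)+\langle p_u,v-u\rangle+|v-u|^\beta\qquad\text{for all }v\in\mathcal V.\tag{2.2}$$

**Assumption (R$_{D,\beta}$).** There is a surjection $\Psi\colon\mathcal V\to\mathcal Y$ from a set $\mathcal V\subset B_D$ such that $c(x,\Psi(\cdot))$ is $\beta$-regular for every $x\in\mathcal X$.

After rescaling, this covers $\beta$-Hölder costs on bounded convex parameter domains and, for $\beta=2$, Lipschitz semi-concave costs. It also covers finite unions of such charts, since the domains can be translated apart and $c$ is bounded. Property (2.2) passes to finite-valued infima: take a minimizing sequence at $u$ along which $p_u$ converges. Hence $g\circ\Psi$ is $\beta$-regular for all $g\in\mathcal F_c^c$.

**Lemma 2.2** (Reduction to convex functions). *If $g\colon\mathcal V\to[-1,1]$ is $\beta$-regular and $\delta\in(0,1]$, there is a convex 1-Lipschitz function $\varphi$ on $\mathbb R^D$ with*
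$$\big|g-\delta^{\beta-2}(|\cdot|^2-3\varphi)\big|\le\delta^\beta\quad\text{on }\mathcal V.$$
*The class of all such $g$ has entropy exponent $D/\beta$.*

*Proof.* Let $\Lambda=\delta^{\beta-2}\ge1$ and
$$\tilde g(v)=\inf_{u\in\mathcal V}\ g(u)+\langle p_u,v-u\rangle+\Lambda|v-u|^2.$$
Since $t^\beta\le\delta^\beta+\Lambda t^2$ for $t\ge0$, we have $g-\delta^\beta\le\tilde g\le g$ on $\mathcal V$. The function $3\varphi=|\cdot|^2-\tilde g/\Lambda$ is a supremum of affine functions with slopes $2u-p_u/\Lambda$, which have norm at most 3. This proves the first claim.

The functions $\varphi$ are uniformly bounded on $[-1,1]^D$. By Bronshtein (1976), they have a $\delta^2$-net of log-cardinality $\lesssim\delta^{-D}$, which yields a $4\delta^\beta$-net for the functions $g$. ∎

The entropy bound is a variant of those in Appendix A of Hundrieser et al. (2022).

### 2.2 One Partition for All Convex Functions

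For $Q\subset\mathbb R^D$, let $\operatorname{osc}_Q(\varphi)=\inf_\ell\sup_Q|\varphi-\ell|$, where $\ell$ ranges over the affine functions.

**Theorem 2.3** (Universal partition). *There is a constant $C_D$ with the following property. For every $\nu\in\mathcal P(B_D)$ and $\delta\in(0,1]$, the ball $B_D$ has a Borel partition into at most $C_D\delta^{-D}$ sets $Q$ of diameter at most $\delta$ such that*
$$\sum_Q\nu(Q)\operatorname{osc}_Q(\varphi)\le C_D\,\delta^2$$
*for every convex 1-Lipschitz function $\varphi\colon\mathbb R^D\to\mathbb R$.*

For a single function $\varphi$, such a bound follows from classical polyhedral approximation. For measures with bounded density, a grid suffices. A general measure, however, may sit on the kinks of $\varphi$, where the oscillation on a grid cell has order $\delta$. The cells must then be anisotropic, with shapes that serve all $\varphi$ simultaneously. In Appendix A we obtain these shapes from one extremal convex function.

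### 2.3 Upper Bounds

We combine Theorem 2.3 with stratified sampling that integrates affine functions exactly, in the spirit of Haber (1969). Given $\Psi$ and $\beta$, let $\mathcal S$ be the class of Borel functions $g\colon\mathcal Y\to[-1,1]$ for which $g\circ\Psi$ is $\beta$-regular.

**Theorem 2.4** (General upper bound). *For every $\nu\in\mathcal P(\mathcal Y)$ and $n\ge2$, there is a random probability measure $\nu_n$ with at most $n$ atoms, all in $\operatorname{supp}\nu$, such that the following holds.*

*(i) Every realization satisfies $\sup_{g\in\mathcal S}|\int g\,d(\nu_n-\nu)|\lesssim n^{-\beta/D}$.*

*(ii) For every class $\mathcal G\subset\mathcal S$ satisfying (2.1),*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\int g\,d(\nu_n-\nu)\Big|\lesssim\begin{cases}n^{-1/k}&\text{if }k>2,\\ n^{-1/2}\log n&\text{if }k=2,\\ n^{-\frac12-\frac{\beta(2-k)}{2D}}&\text{if }1<k<2,\text{ or if }k\le1\text{ and }\beta\le1,\\ n^{-\frac12-\frac{\beta}{2D}}\sqrt{\log n}&\text{if }k=1<\beta,\\ n^{-\frac12-\frac{\beta+1-k}{2D}}&\text{if }k<1<\beta.\end{cases}$$
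*The implicit constants depend only on $D,\beta,k,K$.*

*Proof.* Take $C_D$ to be an integer, and put $m=\lfloor n/((D+1)(C_D+1))\rfloor$ and $\delta=m^{-1/D}$. We may assume $m\ge2$.

*Step 1: Strata.* By Lemma 2.2, $\mathcal S$ is totally bounded. The law of large numbers thus provides points $y_1,\dots,y_N\in\operatorname{supp}\nu$, with $N$ a multiple of $m$, whose empirical measure integrates all of $\mathcal S$ up to $n^{-2}$. This error is dominated by every claimed rate, so we replace $\nu$ by that empirical measure.

Choose $v_i\in\Psi^{-1}(y_i)$ and apply Theorem 2.3 to the empirical measure of the $v_i$. Split the indices belonging to each cell into as few groups of size at most $N/m$ as possible. This gives at most $(C_D+1)m$ groups $Q$, with masses $\lambda_Q=|Q|/N\le1/m$. Define the seminorms
$$o_Q(g)=\inf_{\ell\text{ affine}}\ \max_{i\in Q}|g(y_i)-\ell(v_i)|\le\|g\|_\infty.$$
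For $g\in\mathcal S$, apply Lemma 2.2 and Theorem 2.3, noting that $|\cdot|^2$ has oscillation at most $\delta^2$ on each cell. This gives the first of the following bounds, and (2.2) gives the second:
$$\sum_Q\lambda_Qo_Q(g)\le a:=C\delta^\beta,\qquad\max_Qo_Q(g)\le b:=C\delta^{\min(\beta,1)}.\tag{2.3}$$

*Step 2: Weights.* For each group, consider the polytope
$$\Big\{w\in[0,\infty)^Q:\ \sum_{i\in Q}w_i=\lambda_Q,\quad\sum_{i\in Q}w_iv_i=\frac1N\sum_{i\in Q}v_i\Big\}.$$
Its vertices have at most $D+1$ nonzero entries. Write the constant vector $1/N$ as a convex combination of vertices and draw a vertex accordingly, independently for each group. Then $\nu_n=\sum_iw_i\delta_{y_i}$ is a probability measure with at most $n$ atoms. The variables $Z_Q(g)=\sum_{i\in Q}(w_i-1/N)g(y_i)$ are independent, centered and linear in $g$, and
$$|Z_Q(g)|\le2\lambda_Qo_Q(g).\tag{2.4}$$
Together with (2.3), this proves (i).

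*Step 3: Chaining.* Let $\varepsilon_l=2^{-l}$ and let $\mathcal G_l$ be a minimal $\varepsilon_l$-net of $\mathcal G$, with $\mathcal G_0=\{0\}$. For $g_l\in\mathcal G_l$, set $g_{l,Q}=g_l$ if $o_Q(g_l)>2\varepsilon_l$, and $g_{l,Q}=0$ otherwise. For a pair $(g_l,g_{l-1})\in\mathcal G_l\times\mathcal G_{l-1}$, let
$$S=\sum_QZ_Q(g_{l,Q}-g_{l-1,Q}),\qquad s^2=4\sum_Q\lambda_Q^2\,o_Q(g_{l,Q}-g_{l-1,Q})^2.$$
Hoeffding's inequality gives $\mathbb P(|S|>ts)\le2e^{-t^2/2}$. The maximum $\Xi_l$ of $|S|/s$ over all pairs, with $0/0=0$, therefore satisfies $\mathbb E\,\Xi_l^2\lesssim\varepsilon_l^{-k}$.

Fix $g\in\mathcal G$ and choose $g_l\in\mathcal G_l$ with $\|g-g_l\|_\infty\le\varepsilon_l$. Then $o_Q(g-g_{l,Q})\le3\varepsilon_l$, and $g_{l,Q}=0$ unless $o_Q(g)>\varepsilon_l$. It follows that
$$o_Q(g_{l,Q}-g_{l-1,Q})\le9\varepsilon_l\,\mathbf 1\{o_Q(g)>\varepsilon_l\}.$$
Let $t_l(g)$ be the total mass of the groups with $o_Q(g)>\varepsilon_l$. Telescoping, and bounding the remainder by (2.4), we obtain for every $L$
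$$\Big|\int g\,d(\nu_n-\nu)\Big|\le6\varepsilon_L+\frac{18}{\sqrt m}\sum_{l=1}^L\varepsilon_l\sqrt{t_l(g)}\;\Xi_l.\tag{2.5}$$

*Step 4: Summation.* For $k\ge2$, use $t_l\le1$ and take $\varepsilon_L\asymp m^{-1/k}$. For $k<2$, let $L\to\infty$. By (2.3), we have $t_l\le\min(1,a/\varepsilon_l)$, and $t_l=0$ if $\varepsilon_l\ge b$. The expected supremum is thus at most of order
$$m^{-1/2}\Big(a^{1-k/2}+\sqrt a\sum_{a<\varepsilon_l<b}\varepsilon_l^{(1-k)/2}\Big).$$
The bracket is of order $a^{1-k/2}$ if $k>1$ or $a=b$, and at most of order $\sqrt a\,b^{(1-k)/2}$ if $k<1$.

For $k=1<\beta$, note that (2.3) also gives $\sum_l\varepsilon_lt_l(g)\le2a$. By Cauchy–Schwarz, the levels $a<\varepsilon_l<b$ contribute at most
$$\sqrt{2a}\,\Big(\sum_{a<\varepsilon_l<b}\varepsilon_l\,\Xi_l^2\Big)^{1/2}$$
to the sum in (2.5). This bound does not depend on $g$, and its expectation is $\lesssim\sqrt{a\log n}$. Inserting $a$ and $b$ proves (ii). ∎

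### 2.4 Lower Bounds

By Lemma 2.1, the discretization error depends only on the *convex hull* of $\mathcal F_c^c$. If $\mathcal X$ has several pieces, then $f^c$ is a minimum of several functions. Each of them may depend on only $d$ coordinates, while linear combinations of such minima resolve all $D$ coordinates.

To exploit this, let $1\le d\le D$ and $J=\lceil D/d\rceil$. Fix coordinate projections $P_1,\dots,P_J\colon\mathbb R^D\to\mathbb R^d$ that together use every coordinate. Define two maps into $(\mathbb R^{d+1})^J$. The vector $\Phi(i,u)$ has $(u,1)$ in block $i$ and zeros elsewhere, and
$$\Psi(y)=\big(P_iy,\,-\tfrac12|P_iy|^2\big)_{i\le J}.$$

**Theorem 2.5** (General lower bound). *Let $\alpha\in(0,2]$ and let $\gamma$ be as in (1.2).*

*(i) Let $\mathcal X=\{1,\dots,J\}\times[0,1]^d$, $\mathcal Y=[0,1]^D$ and $c((i,u),y)=|u-P_iy|^\alpha$. Then $\nu=\mathrm{Unif}[0,1]^D$ satisfies $E_n(\nu)\gtrsim n^{-\gamma}$.*

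*(ii) For $\alpha=2$, the same bound holds for the squared Euclidean cost, the set $\mathcal X=\bigcup_i\Phi(i,[0,1]^d)$ and the measure $\nu=\Psi_\#\mathrm{Unif}[0,1]^D$. Here the atoms of $\nu_n$ may lie anywhere in $\mathbb R^{J(d+1)}$.*

The proof uses a Khintchine argument familiar from hypergraph discrepancy (Erdős & Spencer, 1972).

*Proof.* Divide $[0,1]^d$ into $L^d$ equal cubes $a$ with centers $u_a$, and put $\eta=(2L)^{-\alpha}$. For signs $\sigma=(\sigma_{i,a})$, let $f_\sigma(i,u)=\eta$ if $u=u_a$ and $\sigma_{i,a}=1$, and let $f_\sigma(i,u)=0$ otherwise.

In case (i), let $a_i(y)$ be a cube containing $P_iy$, and set
$$\chi_i(y)=\big(\eta-|P_iy-u_{a_i(y)}|^\alpha\big)_+,\qquad s_i=\tfrac12\big(1+\sigma_{i,a_i(y)}\big).$$
All other centers are at distance at least $1/(2L)$ from $P_iy$. By inclusion–exclusion,
$$f_\sigma^c(y)=-\max_is_i\chi_i(y)=\sum_{\emptyset\ne A\subset\{1,\dots,J\}}(-1)^{|A|}\Big(\prod_{i\in A}s_i\Big)\min_{i\in A}\chi_i(y).\tag{2.6}$$

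In case (ii), every $z=(z_i,t_i)_{i\le J}$ satisfies
$$|\Phi(i,u)-z|^2=|u-z_i|^2+\big(1+|z|^2-|z_i|^2-2t_i\big).$$
For $z=\Psi(y)$, the bracket does not depend on $i$, so $f_\sigma^c(z)$ equals (2.6) plus a term independent of $\sigma$. For general $z$, let $\bar z_i$ be the point of $[0,1]^d$ nearest to $z_i$, and let $a_i(z)$ be a cube containing it. Since $|u-z_i|^2\ge|u-\bar z_i|^2+|\bar z_i-z_i|^2$, the other cubes do not affect $f_\sigma^c(z)$.

In both cases, then, the value $f_\sigma^c(z)$ at any admissible atom $z$ depends on $\sigma$ only through the $J$ signs $\sigma_{i,a_i(z)}$.

Fix $\nu_n$ and put $F(\sigma)=\int f_\sigma^c\,d(\nu-\nu_n)$. By Lemma 2.1, it suffices to bound $\max|F|$ from below. In case (ii), the lemma is applied on the compact set $\operatorname{supp}\nu\cup\operatorname{supp}\nu_n$.

First take $L=\lceil(2n)^{1/d}\rceil$. Start from $\sigma\equiv-1$ and flip $\sigma_{1,a}$ for every cube $a$ that differs from $a_1(z)$ for all atoms $z$ of $\nu_n$. At least half of the cubes qualify. The $\nu_n$-integral is unchanged, while the $\nu$-integral changes by $\gtrsim L^{-\alpha}$. Hence $\max|F|\gtrsim n^{-\alpha/d}$.

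Next take $L=\lceil(2n)^{1/D}\rceil$. The function $F$ is a polynomial of degree at most one in each block $\sigma_i=(\sigma_{i,a})_a$. Its part of degree $J$,
$$F_J(\sigma)=\sum_{\mathbf a=(a_1,\dots,a_J)}\xi_{\mathbf a}\prod_i\sigma_{i,a_i},$$
is the average of $\tau_1\cdots\tau_JF(\tau_1\sigma_1,\dots,\tau_J\sigma_J)$ over $\tau\in\{\pm1\}^J$. Thus $\max|F_J|\le\max|F|$.

The $L^D$ grid cubes $W$ of $[0,1]^D$ give distinct tuples $\mathbf a=(P_iW)_i$. Each atom of $\nu_n$ affects at most one coefficient $\xi_{\mathbf a}$, so at least $L^D/2$ of these tuples are unaffected. If $W$ gives an unaffected tuple and has center $y_W$, then (2.6) yields
$$|\xi_{\mathbf a}|=2^{-J}\int_W\min_i\chi_i(y)\,dy\ge2^{-J}\int_W\big(\eta-|y-y_W|^\alpha\big)_+dy\asymp L^{-\alpha-D}.$$
Let $e(a_1)\le L^{D-d}$ count the unaffected tuples with first entry $a_1$. Choose $\sigma_2,\dots,\sigma_J$ uniformly at random and then $\sigma_1$ optimally. Khintchine's inequality, applied block by block together with Minkowski's inequality, gives
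$$\max|F_J|\gtrsim\sum_{a_1}\Big(\sum_{a_2,\dots,a_J}\xi_{\mathbf a}^2\Big)^{1/2}\gtrsim L^{-\alpha-D}\sum_{a_1}\frac{e(a_1)}{L^{(D-d)/2}}\gtrsim L^{-\alpha-(D-d)/2}.$$
The right side has order $n^{-1/2-(2\alpha-d)/(2D)}$. ∎

## 3 Applications and Examples

### 3.1 Discretization under Hölder Costs

**Theorem 3.1** (Hölder costs). *Let $1\le d\le D$ and $\alpha\in(0,2]$. Suppose that (R$_{D,\alpha}$) holds for $\mathcal Y$, and that (R$_{d,\alpha}$) holds with the roles of $\mathcal X$ and $\mathcal Y$ exchanged. Then all $\mu\in\mathcal P(\mathcal X)$ and $\nu\in\mathcal P(\mathcal Y)$ satisfy $E_n(\mu)\lesssim n^{-\alpha/d}$ and*
$$E_n(\nu)\lesssim r_{d,\alpha}(n):=\begin{cases}n^{-\gamma}\log n&\text{if }d=2\alpha,\\ n^{-\gamma}\sqrt{\log n}&\text{if }d=\alpha=2,\\ n^{-\frac12-\frac{\alpha+1-1/\alpha}{2D}}&\text{if }d=1<\alpha,\\ n^{-\gamma}&\text{otherwise.}\end{cases}$$
*For all $d,D,\alpha$, these assumptions admit an example with $E_n(\nu)\gtrsim n^{-\gamma}$.*

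*Proof.* The bound on $E_n(\mu)$ follows from Lemma 2.1 and Theorem 2.4(i), applied on $\mathcal X$. By Lemma 2.2, the class $\mathcal F_c$ has entropy exponent $k=d/\alpha$, and hence so does $\mathcal F_c^c$. Theorem 2.4(ii) with $\beta=\alpha$ bounds $E_n(\nu)$. The example is Theorem 2.5(i), whose cost is $\alpha$-Hölder in both variables. ∎

For instance, under Lipschitz costs between a curve and a $D$-dimensional space, the optimal worst-case rate is $n^{-1}$ on the curve and $n^{-1/2-1/(2D)}$ on the other space.

### 3.2 Discretization under Squared Euclidean Costs

For $c(x,y)=|x-y|^2$, we write $T_c=W_2^2$. In this case the points can be chosen without knowing the other surface or its dimension. Fix $q,J\in\mathbb N$ and $R>0$. Let $\mathcal M_d$ be the set of probability measures concentrated on some union $\bigcup_{i\le J}\psi_i([0,1]^d)$, where the maps $\psi_i$ take values in $RB_q$ and have $C^2$-norm at most $R$.

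**Theorem 3.2** (One point set for all surfaces). *For every $\nu\in\mathcal M_D$ and $n\ge2$, there is a probability measure $\nu_n$ on at most $n$ points of $\operatorname{supp}\nu$ such that*
$$\sup_{\mu\in\mathcal P(RB_q)}|W_2^2(\mu,\nu_n)-W_2^2(\mu,\nu)|\lesssim n^{-2/D}$$
*and, simultaneously for all $1\le d\le D$,*
$$\sup_{\mu\in\mathcal M_d}|W_2^2(\mu,\nu_n)-W_2^2(\mu,\nu)|\lesssim r_{d,2}(n).$$
*The constants depend only on $q,J,R,D$. For $d\ge2$ and sufficiently large $q,J,R$, the exponent of $n$ cannot be improved.*

*Proof.* One rescaling, depending only on $q,J,R,D$, normalizes the cost and makes it 2-regular in all charts involved. Let $\nu_n$ be given by Theorem 2.4. Part (i) yields the first bound for every realization.

Let $\mathcal G_d$ be the union of the classes $\mathcal F_c^c$ over all admissible $d$-dimensional sets $\mathcal X$. Its members have the form
$$g(y)=\inf_{i,u}\ c(\psi_i(u),y)-(f\circ\psi_i)(u).$$
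In the uniform norm, $g$ is a Lipschitz function of the tuple $(\psi_i,f\circ\psi_i)_{i\le J}$. The maps $\psi_i$ range over a class with entropy exponent $d/2$ (Kolmogorov & Tikhomirov, 1961). By Lemma 2.2, so do the functions $f\circ\psi_i$. Hence $\mathcal G_d$ has entropy exponent $d/2$, and Theorem 2.4(ii) gives
$$\mathbb E\sum_{d=1}^D\frac1{r_{d,2}(n)}\sup_{g\in\mathcal G_d}\Big|\int g\,d(\nu_n-\nu)\Big|\lesssim1.$$
Select a realization for which the sum is at most its mean, and apply Lemma 2.1. Optimality follows from Theorem 2.5(ii). ∎

**Example 3.3** (Thinning a sample). Suppose that $N$ observations are drawn from each of $\mu\in\mathcal M_3$ and $\nu\in\mathcal M_D$, where $D\ge3$. Theorem 3.2 applies to both empirical measures. We may therefore keep only $O(N^{3/4})$ points of the first sample and $O(N^{D/(D+1)})$ points of the second, with suitable weights. The resulting estimator of $W_2^2(\mu,\nu)$ retains the rate $N^{-1/2}$ of (1.1), and neither sample is consulted when the other is thinned.

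**Example 3.4** (Optimal quantizers are suboptimal). Let $D\ge3$, $n=L^{D-1}$ and $t=1/(8L)$. Let $\nu$ be uniform on the $2n$ points $(v,\pm t)$ with $v\in L^{-1}\{1,\dots,L\}^{D-1}$. A cluster of $j$ of these points has a sum of squared deviations of at least $2t^2(j-1)$, with equality only for singletons and vertical pairs. The $W_2$-optimal $n$-point approximation $\bar\nu_n$ is thus uniform on the points $(v,0)$. For $\mu=\frac12(\delta_{e_D}+\delta_{-e_D})$, we find
$$W_2^2(\mu,\bar\nu_n)-W_2^2(\mu,\nu)=1-(1-t)^2\asymp n^{-1/(D-1)}.$$
This is polynomially larger than the bound $n^{-2/D}$ of Theorem 3.2.

### 3.3 Discretization on General Polish Spaces

Letting $D\to\infty$ in Theorem 2.5 shows that the complexity of $\mathcal X$ alone cannot guarantee an exponent above $1/2$. A logarithmic gain over sampling does remain.

**Proposition 3.5.** *If $\mathcal F_c$ has entropy exponent $k<2$, then every $\nu\in\mathcal P(\mathcal Y)$ satisfies*
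$$E_n(\nu)\lesssim n^{-1/2}(\log n)^{1/2-1/k}.$$

*Proof.* Let $m=\lfloor n/2\rfloor$ and $\varepsilon=(K/\log m)^{1/k}$, with $n$ so large that $\varepsilon\le1$. The functions $c(\cdot,y)$ belong to $\mathcal F_c$. Hence $\mathcal Y$ splits into at most $m$ sets within which they differ by at most $2\varepsilon$. Every $f^c$ then varies by at most $2\varepsilon$ on each set.

Repeat the proof of Theorem 2.4 for the class $\mathcal F_c^c$, using these sets as cells and constants in place of affine functions. There are at most $2m$ groups, each receiving one atom, and (2.3) holds with $a=b=2\varepsilon$. Step 4 gives the bound $m^{-1/2}a^{1-k/2}$. ∎

## 4 Discussion

The $c$-transform preserves the metric entropy of the dual potentials, but it can greatly enlarge their convex hull. For sampling this makes no difference. For optimally chosen points it matters exactly when $d<2\alpha$, where the larger dimension reenters the rate.

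Our bounds leave some cases open. The exponent is undetermined for curves under costs smoother than Lipschitz. For $d=1$ and $\alpha=2$, we only know that it lies between $1/2+5/(4D)$ and $1/2+3/(2D)$, which suffices to show that adaptation fails. Logarithmic gaps remain for $d=2\alpha$ and for $d=\alpha=2$.

The lower bounds are worst-case statements. The Euclidean example places $\nu$ on a curved surface, and a given pair of a set $\mathcal X$ and a full-dimensional measure may allow a faster rate. Finally, we have neither optimized the dependence of the constants on $D$ nor studied how to compute the partition of Theorem 2.3 efficiently.

## A Proof of the Partition Theorem

The variational argument in Step 1 is modeled on the equivalence theorem for D-optimal designs (Kiefer & Wolfowitz, 1960). The sets $M(y)$ are functional versions of Macbeath regions, and Step 3 is their standard covering argument (Ewald et al., 1970). For convex bodies, a count like that of Step 4 is due to Arya et al. (2022). We derive it directly from the change of variables of Minty (1962), which Carlier et al. (2023) applied to the duality gap in OT.

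*Proof of Theorem 2.3.* Constants depend only on $D$, and $|A|$ denotes the volume of a set $A$. Put $\varepsilon=\delta^2$ and
$$\Delta_h\varphi(y)=\varphi(y+h)+\varphi(y-h)-2\varphi(y).$$
For convex $\varphi$, this is an even, convex, nonnegative function of $h$ that vanishes at $0$.

*Step 1: An extremal convex function.* The set $\mathcal C$ of convex 1-Lipschitz functions on $\mathbb R^D$ that vanish at $0$ is convex, and it is compact under locally uniform convergence. Consider
$$\mathcal I(\varphi)=\int\log\Big(\int_{\mathbb R^D}e^{-(\Delta_h\varphi(y)+|h|^2)/\varepsilon}\,dh\Big)\,d\nu(y).$$
Since $0\le\Delta_h\varphi\le2|h|$, dominated convergence shows that $\mathcal I$ is continuous on $\mathcal C$ and differentiable along segments. Let $\varphi_*$ be a minimizer and $G=\varphi_*+\frac12|\cdot|^2$. Let $\mathbb E_y$ denote expectation over $h$ with density proportional to $e^{-V_y(h)}$, where $V_y(h)=\Delta_hG(y)/\varepsilon$.

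Convexity gives $V_y(h)\le\langle h,\nabla V_y(h)\rangle$ almost everywhere, so integration by parts yields $\mathbb E_yV_y\le D$. The derivative of $\mathcal I$ at $\varphi_*$ towards any $\varphi\in\mathcal C$ is nonnegative. Therefore,
$$\int\mathbb E_y[\Delta_h\varphi(y)]\,d\nu(y)\le\int\mathbb E_y[\Delta_h\varphi_*(y)]\,d\nu(y)\le D\varepsilon.\tag{A.1}$$

*Step 2: From averages to oscillations.* Let $M(y)=\{h:V_y(h)\le1\}$. This is a symmetric convex body with $\frac\varepsilon3B_D\subset M(y)\subset\delta B_D$. Write $\|\cdot\|_y$ for its gauge. By convexity, $V_y\ge\|\cdot\|_y-1$, so $\int e^{-V_y}\le e\,D!\,|M(y)|$. The density of $h$ is thus at least $(e^2D!\,|M(y)|)^{-1}$ on $M(y)$.

For $h_0\in\frac12M(y)$, Jensen's inequality on $h_0+\frac12M(y)\subset M(y)$ now gives
$$\Delta_{h_0}\varphi(y)\le2^De^2D!\;\mathbb E_y[\Delta_h\varphi(y)].$$
If $\ell$ is an affine function supporting $\varphi$ at $y$, then $0\le(\varphi-\ell)(y+h_0)\le\Delta_{h_0}\varphi(y)$. Hence $\operatorname{osc}_Q(\varphi)\lesssim\mathbb E_y[\Delta_h\varphi(y)]$ whenever $Q\subset y+\frac12M(y)$.

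By (A.1), it remains to partition $B_D$ into $\lesssim\delta^{-D}$ Borel sets $Q$ satisfying
$$Q\subset y+\tfrac12M(y)\qquad\text{for every }y\in Q.\tag{A.2}$$
Such sets automatically have diameter at most $\delta$.

*Step 3: The cells.* We claim that
$$z\in y+\tfrac14M(y)\quad\Longrightarrow\quad\tfrac14M(y)\subset M(z)\subset2M(y).\tag{A.3}$$
Subtracting an affine function, we may assume $G\ge0=G(y)$. Then $G\le t\varepsilon$ on $y+tM(y)$ for $t\in[0,1]$. Write $z=y+u$. If $h\in\frac14M(y)$, then $G(z\pm h)\le\varepsilon/2$, so $h\in M(z)$. If $h\in M(z)$, then $G(z+h)+G(z-h)\le\varepsilon+2G(z)\le3\varepsilon/2$. Since $y\pm h/2$ is the midpoint of $z\pm h$ and $y-u$, it follows that
$$\Delta_{h/2}G(y)\le\tfrac34\varepsilon+G(y-u)\le\varepsilon.$$
This proves (A.3).

Let $\theta=1/144$, and choose a maximal family $y_1,\dots,y_m\in B_D$ for which the sets $y_i+\theta M(y_i)$ are pairwise disjoint. The family is finite because each of these sets contains a ball of radius $\theta\varepsilon/3$.

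For any $y\in B_D$, the set $y+\theta M(y)$ meets some $y_i+\theta M(y_i)$ in a point $z$. By (A.3), $M(y)\subset4M(z)\subset8M(y_i)$, so $y\in y_i+9\theta M(y_i)$. These $m$ sets therefore cover $B_D$, and we make them disjoint to obtain the cells $Q_i$. If $y,y'\in Q_i$, then (A.3) gives
$$y'-y\in18\theta M(y_i)\subset72\theta M(y)=\tfrac12M(y),$$
which is (A.2).

*Step 4: The number of cells.* By (A.3), $|M(z)|\le2^D|M(y_i)|$ for $z$ in the disjoint sets $y_i+\theta M(y_i)\subset2B_D$. Consequently,
$$m\lesssim\int_{2B_D}\frac{dz}{|M(z)|}.\tag{A.4}$$
Consider the convex body
$$L(z)=\big\{p:\ G(w)\ge G(z)+\langle p,w-z\rangle-\varepsilon\ \text{ for all }w\in\mathbb R^D\big\}.$$
We show that $L(z)-L(z)\supset\frac\varepsilon2M(z)^\circ$, where $M(z)^\circ$ is the polar body. Subtracting an affine function from $G$ only translates $L(z)$, so assume $G\ge0=G(z)$. Then $0\in L(z)$.

Let $\|h\|_z=1$. After possibly changing the sign of $h$, we have $G(z+h)\ge\varepsilon/2$, and hence $G(z+th)\ge\frac\varepsilon2(t-1)$ for all $t\in\mathbb R$. By the Hahn–Banach theorem, this affine minorant on a line extends to an affine minorant of $G$ on $\mathbb R^D$. Its slope $p$ lies in $L(z)$ and satisfies $\langle p,h\rangle=\varepsilon/2$. The support function of the symmetric set $L(z)-L(z)$ is therefore at least $\frac\varepsilon2\|\cdot\|_z$, which proves the inclusion.

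The Rogers–Shephard inequality gives $|L-L|\le4^D|L|$ for convex bodies, and John's theorem gives $|M||M^\circ|\gtrsim1$ for symmetric ones. Thus $1/|M(z)|\lesssim\varepsilon^{-D}|L(z)|$, and (A.4) becomes
$$m\lesssim\varepsilon^{-D}|\Gamma|,\qquad\Gamma=\{(z,p):z\in2B_D,\ p\in L(z)\}\subset\mathbb R^{2D}.$$
Taking $w=z+p/|p|$ in the definition of $L(z)$ shows that $|p|\le5$ on $\Gamma$, so $z+p\in7B_D$. Any two points of $\Gamma$ satisfy $\langle z-z',p-p'\rangle\ge-2\varepsilon$. If $z+p=z'+p'$, this means $|z-z'|^2\le2\varepsilon$. The volume-preserving change of variables $(z,p)\mapsto(z,z+p)$ and Fubini's theorem now give $|\Gamma|\lesssim\varepsilon^{D/2}$. We conclude that $m\lesssim\varepsilon^{-D/2}=\delta^{-D}$. ∎
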